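# On the Basis Chosen by a Spectral Embedding When Eigenvalues Are Repeated

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the kernel of a generalized random dot product graph has a repeated eigenvalue, its eigenfunctions are defined only up to rotation. The eigenvectors of an observed graph nevertheless form a particular basis. We determine the asymptotics of this basis for every degree scale $D$ with $\sqrt{\log n}\ll D\le n$. In dense graphs the limit is typically random, while in sparse graphs the edge noise can make it deterministic. For a double eigenvalue, the change occurs either at $D=n^{1/(2k)}$, for an integer $k$ determined by the latent distribution, or not at all. Every $k$ occurs, already for stochastic blockmodels of rank three. Below $n^{1/(2k+1)}$, the embedding satisfies its usual central limit theorem with no alignment beyond a choice of signs.

## 1 Introduction

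Limit theorems for spectral embeddings of random graphs usually contain an unspecified alignment matrix. Agterberg, Tang and Priebe (2020a) trace this matrix to two causes: invariances of the kernel, which they call *model-based nonidentifiability*, and repeated eigenvalues, which they call *subspace nonidentifiability*. With distinct eigenvalues, they show that the alignment converges, up to signs, to a deterministic matrix $\tilde{\mathbf Q}$. With repeated eigenvalues, their Corollary 1 retains a sequence of orthogonal matrices, which they regard as uncontrollable.

An eigensolver does return a basis, however. We ask which one.

Two effects compete inside the eigenspace of a repeated eigenvalue $\mu$. Sampling the latent positions splits $\mu$ by a random amount of order $n^{-1/2}$. Sampling the edges splits it by an essentially deterministic amount, given by a series in $1/D$. Theorem 1 shows that the observed basis is asymptotically an eigenbasis of
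$$\operatorname{diag}\big(\theta_1(1/D),\dots,\theta_m(1/D)\big)+\mu n^{-1/2}\mathbf Z_n,$$
where the series $\theta_a$ are built from tree densities of the kernel and $\mathbf Z_n$ is asymptotically Gaussian. The outcome therefore depends on the first order at which two of the series differ. Theorem 2 determines all possible patterns of these orders.

That heterogeneous noise biases eigenvectors is known, and so is the first term of the series. We discuss this work in Section 4.3. Our thresholds depend on cancellations at arbitrarily high order, so we need the entire expansion, with an error below $n^{-1/2}$ even at logarithmic degrees.

### 1.1 Notation

Matrices are bold, $\|\cdot\|$ is the spectral norm, and $\mathbf I_{p,q}=\operatorname{diag}(\mathbf I_p,-\mathbf I_q)$. A matrix is *scalar* if it is a multiple of the identity. Constants $C$ may depend on the latent distribution and may change between lines. We write $a\ll b$ for $a/b\to0$, and set
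$$L=\lceil\log n\rceil,\qquad \varepsilon_n=D^{-1}+n^{-1/2}.$$

## 2 Setting

Fix a distribution $F$ on $\mathbb R^d$ such that $\kappa(x,y)=x^\top\mathbf I_{p,q}y\in[0,1]$ on its support and $\boldsymbol\Delta=\mathbb EXX^\top$ is invertible. The support contains a basis of $\mathbb R^d$, so the bound on $\kappa$ makes it bounded.

**Definition 1** (Rubin-Delanchy et al., 2022). Let $X_1,\dots,X_n$ be i.i.d. from $F$, let $\rho=D/n$, and put $\mathbf P_{ij}=\rho\kappa(X_i,X_j)$. The *generalized random dot product graph* has a symmetric adjacency matrix $\mathbf A$ whose entries for $i\le j$ are conditionally independent Bernoulli$(\mathbf P_{ij})$ variables.

Throughout, $\sqrt{\log n}\ll D\le n$ and $\mathbf E=\mathbf A-\mathbf P$. Theorem 5.2 of Lei and Rinaldo (2015) gives $\|\mathbf E\|\le C\sqrt s$ with probability tending to one whenever $s\ge\max(n\max_{ij}\mathbf P_{ij},\log n)$. (The diagonal contributes at most one.) We may therefore work on the event
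$$\|\mathbf E\|/D\le C\eta_n,\qquad \eta_n:=\sqrt{D+8L}/D\to0.\tag{1}$$

### 2.1 The Observed Basis

Diagonalize $\boldsymbol\Delta^{1/2}\mathbf I_{p,q}\boldsymbol\Delta^{1/2}=\tilde{\mathbf V}\boldsymbol\Lambda\tilde{\mathbf V}^\top$, and put $\psi(x)=\tilde{\mathbf V}^\top\boldsymbol\Delta^{-1/2}x$. Then
$$\mathbb E\psi\psi^\top=\mathbf I,\qquad\kappa(x,y)=\psi(x)^\top\boldsymbol\Lambda\psi(y).$$
The limit found by Agterberg et al. (2020a) is $\tilde{\mathbf Q}=|\boldsymbol\Lambda|^{-1/2}\tilde{\mathbf V}^\top\boldsymbol\Delta^{1/2}$. If $\mathbf X$ has rows $X_i$, then $\mathbf X\tilde{\mathbf Q}^{-1}$ has rows $|\boldsymbol\Lambda|^{1/2}\psi(X_i)$.

Fix an eigenvalue $\mu$ of multiplicity $m$. Order the coordinates so that $\boldsymbol\Lambda=\operatorname{diag}(\mu\mathbf I_m,\boldsymbol\Lambda')$, and use subscripts 1 and 2 for these blocks. Let $\phi$ be the first $m$ coordinates of $\psi$. Subspace nonidentifiability is the freedom to rotate $\phi$.

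Let $\boldsymbol\Psi$ and $\boldsymbol\Phi$ have rows $\psi(X_i)/\sqrt n$ and $\phi(X_i)/\sqrt n$, so that $\mathbf P=D\boldsymbol\Psi\boldsymbol\Lambda\boldsymbol\Psi^\top$. Fix $r>0$ such that the disc $|z-\mu|\le2r$ contains neither zero nor an eigenvalue of $\boldsymbol\Lambda'$. By (1) and Weyl's inequality, with probability tending to one exactly $m$ eigenvalues of $\mathbf A/D$ lie within $r$ of $\mu$. Let $\boldsymbol\Lambda_{\mathbf A}$ hold the corresponding eigenvalues of $\mathbf A$ in decreasing order, and let $\mathbf U_{\mathbf A}$ hold orthonormal eigenvectors. The *observed basis* is
$$\mathbf W_n=\boldsymbol\Phi^\top\mathbf U_{\mathbf A}.$$
Define $\boldsymbol\Lambda_{\mathbf P}$ and $\mathbf U_{\mathbf P}$ in the same way.

By the central limit theorem, $\mathbf Z_n:=\sqrt n(\boldsymbol\Phi^\top\boldsymbol\Phi-\mathbf I)$ converges in law to a symmetric Gaussian matrix $\mathbf Z$. We call $\mathbf Z$ *nondegenerate* if the functions $\phi_a\phi_b$, $a\le b$, are linearly independent in $L^2(F)$. The traceless part of $\mathbf Z$ then has a positive density, because $\operatorname{Var}(\operatorname{tr}\mathbf{SZ})=\mathbb E(\phi^\top\mathbf S\phi)^2$ for traceless symmetric $\mathbf S$.

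### 2.2 Walks and Series

A *shape* of length $\ell\ge1$ is a sequence $\omega=(i_0,\dots,i_\ell)$, taken up to relabelling. Its graph has $v$ vertices and $e$ distinct edges $\{i_{j-1},i_j\}$, with loops allowed. A shape is *admissible* if every edge is traversed at least twice. A pair of walks, taken up to joint relabelling, is admissible if the two together traverse every edge at least twice.

**Definition 2.** A *tree shape* is an admissible shape whose graph is a tree. Its *order* is $k(\omega)=\ell-e$, and its *density* is
$$\mathbf t_\omega=\mathbb E\Big[\psi(\xi_{i_0})\psi(\xi_{i_\ell})^\top\prod_{\{i,j\}}\kappa(\xi_i,\xi_j)\Big].$$
Here the product is over distinct edges and the $\xi_i$ are i.i.d. from $F$. Summing over tree shapes, set
$$\mathbf R_k(z)=\sum_{k(\omega)=k}z^{-\ell}\mathbf t_\omega,\qquad \mathbf R=\sum_{k\ge1}h^k\mathbf R_k.$$

Admissibility gives $e\le k\le\ell\le2k$, so the first sum is finite. Reversing walks shows that it is symmetric. For example,
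$$\mathbf R_1(z)=z^{-2}\,\mathbb E[\delta\psi\psi^\top],\qquad\text{where }\delta(x)=\mathbb E\kappa(x,\xi)$$
is the degree function.

We regard $\mathbf R$ as a formal series in $h$. Its coefficients lie in the Banach space $\mathcal B$ of bounded holomorphic functions from $\{|z-\mu|<2r\}$ to complex symmetric $d\times d$ matrices, with the supremum norm.

**Definition 3.** A formal series $a=\sum_{k\ge0}a_kh^k$ is *Gevrey* if $\|a_k\|\le(C\sqrt k)^k$ for all $k\ge1$. Such a series need not converge, and we evaluate it by truncation:
$$\langle a\rangle=\sum_{k\le L}a_kD^{-k}.$$

## 3 The Interplay of Sampling Noise and Edge Noise

The eigenvalues near $D\mu$ and their eigenvectors are governed by
$$\hat{\mathbf R}(z)=\boldsymbol\Psi^\top\big(\mathbf I-\mathbf E/(Dz)\big)^{-1}\boldsymbol\Psi-\mathbf I.$$
We first separate the two kinds of noise in $\hat{\mathbf R}$. To count shapes, we use the device of Bandeira and van Handel (2016) of comparing with a smaller homogeneous random matrix.

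**Lemma 1.** *For $s\ge4\ell$, the sums over admissible shapes of length $\ell$, and over admissible pairs of walks of length $\ell$, satisfy*
$$\sum_{\text{shapes}}s^{v-1}\le(C\sqrt s)^\ell,\qquad\sum_{\text{pairs}}s^{v-2}\le(C\sqrt s)^{2\ell}.$$
*In particular, $\mathbf R$ is Gevrey.*

*Proof.* Let $N=\lceil2s\rceil$. Let $\boldsymbol\Xi$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. They have mean zero, and all their higher moments are at least one.

Since $v\le s$, every shape or pair has at least $s^v$ labelled copies in $\{1,\dots,N\}$. Expanding in walks gives
$$\sum_{\text{shapes}}s^v\le\mathbb E\,\mathbf 1^\top\boldsymbol\Xi^\ell\mathbf 1\le N\,\mathbb E\|\boldsymbol\Xi\|^\ell,\qquad
\sum_{\text{pairs}}s^v\le\mathbb E(\mathbf 1^\top\boldsymbol\Xi^\ell\mathbf 1)^2\le N^2\,\mathbb E\|\boldsymbol\Xi\|^{2\ell}.$$
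The bound $\mathbb P(\|\boldsymbol\Xi\|>C(\sqrt N+t))\le4e^{-t^2}$ (Vershynin, 2018, Corollary 4.4.8) gives $\mathbb E\|\boldsymbol\Xi\|^j\le(C\sqrt N)^j$ for $j\le N$. This proves both inequalities.

Taking $s=4\ell$, there are at most $C^\ell(4\ell)^{(\ell-2e)/2}$ tree shapes of length $\ell$ with $e$ edges. Since $\ell-2e\le k$, $\ell\le2k$ and $\|\mathbf t_\omega\|\le C$, the series $\mathbf R$ is Gevrey. ∎

**Lemma 2.** *In the norm of $\mathcal B$,*
$$\hat{\mathbf R}=\langle\mathbf R\rangle+(\boldsymbol\Psi^\top\boldsymbol\Psi-\mathbf I)+O_P\big((nD)^{-1/2}\big).$$
*Moreover, $\|\mathbf E\boldsymbol\Psi\|=O_P(D^{1/2})$ and $\|\mathbf E^2\boldsymbol\Psi\|=O_P(D)$.*

*Proof.* Put $\mathbf S_\ell=D^{-\ell}\boldsymbol\Psi^\top\mathbf E^\ell\boldsymbol\Psi$. Then
$$\hat{\mathbf R}(z)=\boldsymbol\Psi^\top\boldsymbol\Psi-\mathbf I+\sum_{\ell\ge1}z^{-\ell}\mathbf S_\ell.$$
By (1), the terms with $\ell>L$ total at most $(C\eta_n)^L=o(1/n)$. The entries of $\mathbf S_1$ have mean zero and variance $O(1/(nD))$.

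For $2\le\ell\le2L$, put $s_\ell=D+4\ell$ and $b_\ell=(C\sqrt{s_\ell}/D)^\ell$. Since $s_\ell\le5\ell D$,
$$b_\ell\le C\ell D^{-1}(C\eta_n)^{\ell-2}.\tag{2}$$

*Means.* Only admissible shapes contribute to $\mathbb E\mathbf S_\ell$. For $j\ge2$, the $j$th central moment of a Bernoulli$(\beta)$ variable is at most $\beta$ in absolute value, and differs from $\beta$ by at most $(j+1)\beta^2$. A shape therefore contributes at most
$$CD^{-\ell}n^{v-1}\rho^e=CD^{-\ell}D^{v-1}\rho^{e-v+1}.$$
By Lemma 1, $\|\mathbb E\mathbf S_\ell\|\le Cb_\ell$, and the shapes that are not trees contribute at most $C\rho b_\ell$ in total.

A tree shape has $n^v(1+O(\ell^2/n))$ labelled copies, so it contributes $D^{-k(\omega)}(\mathbf t_\omega+O(\ell^2\rho))$. Summing over tree shapes of length $\ell$ gives
$$\Big\|\mathbb E\mathbf S_\ell-\sum_\omega D^{-k(\omega)}\mathbf t_\omega\Big\|\le C\ell^2\rho\,b_\ell.$$
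By (2), these errors, weighted by $\sup|z|^{-\ell}$, sum to $O(\rho/D)=O(1/n)$.

Every tree shape of length at most $L$ appears in $\langle\mathbf R\rangle$. The other shapes in $\langle\mathbf R\rangle$ have $L<\ell\le2L$, and total $o(1/n)$ by Lemma 1 and (2).

*Variances.* Expand the variance of an entry of $\mathbf S_\ell$ over pairs of walks. A pair has zero covariance unless it is admissible and its walks share a vertex. In that case $e\ge v-1$, and the covariance is at most $Cn^{-2}D^{-2\ell}\rho^{v-1}$ in absolute value. Lemma 1 bounds the variance by
$$Cn^{-1}D^{-2\ell}\sum_{\text{pairs}}D^{v-1}\le Cn^{-1}s_\ell b_\ell^2.$$
By (2), the weighted standard deviations for $2\le\ell\le L$ sum to $O((nD)^{-1/2})$. Markov's inequality now gives the expansion.

The last two claims follow because $\mathbf S_2$ and $\mathbf S_4$ are positive semidefinite, with means $O(D^{-1})$ and $O(D^{-2})$. ∎

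The eigenvalue equation will be nonlinear in $z$. The next lemma replaces it by an ordinary symmetric eigenvalue problem. It adapts the standard factorization of self-adjoint operator functions (Markus, 1988).

**Lemma 3.** *There are holomorphic maps $\mathbf H$ and $\mathbf G$, from a neighborhood of zero in $\mathcal B$ to symmetric $m\times m$ matrices, with*
$$\mathbf H(\mathbf S)=\mu\mathbf S_{11}(\mu)+O(\|\mathbf S\|^2),\qquad\mathbf G(\mathbf S)=\mathbf I+O(\|\mathbf S\|).$$
*They are real when $\mathbf S$ is real on the real axis. If $|z-\mu|\le r$ and $(z\boldsymbol\Lambda^{-1}-\mathbf I-\mathbf S(z))y=0$, then*
$$\|y_2\|\le C\|\mathbf S\|\|y_1\|,\qquad \mathbf H\mathbf G^{1/2}y_1=(z-\mu)\mathbf G^{1/2}y_1.$$

*Proof.* The second block of the equation gives $y_2=(z\boldsymbol\Lambda'^{-1}-\mathbf I-\mathbf S_{22})^{-1}\mathbf S_{21}y_1$. With $\zeta=z-\mu$, the first block becomes $\zeta y_1=\mathbf K(\zeta)y_1$, where
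$$\mathbf K=\mu\mathbf S_{11}+\mu\mathbf S_{12}(z\boldsymbol\Lambda'^{-1}-\mathbf I-\mathbf S_{22})^{-1}\mathbf S_{21}=\sum_{j\ge0}\mathbf K_j\zeta^j.$$
The $\mathbf K_j$ are symmetric, and $\|\mathbf K_j\|\le C\|\mathbf S\|(2r)^{-j}$.

For small $\mathbf S$, the map $\mathbf T\mapsto\sum_j\mathbf K_j\mathbf T^j$ is a contraction of the ball $\|\mathbf T\|\le r$. Its fixed point $\mathbf T$ is holomorphic in $\mathbf S$ and equals $\mu\mathbf S_{11}(\mu)+O(\|\mathbf S\|^2)$. We have
$$\zeta\mathbf I-\mathbf K(\zeta)=\Big(\mathbf I-\sum_{a,b\ge0}\zeta^a\mathbf K_{a+b+1}\mathbf T^b\Big)(\zeta\mathbf I-\mathbf T).$$
The first factor is invertible, so $\mathbf Ty_1=\zeta y_1$.

Define the symmetric matrix $\mathbf G=\mathbf I-\sum_{a,b\ge0}(\mathbf T^\top)^a\mathbf K_{a+b+1}\mathbf T^b$. By telescoping,
$$\mathbf{GT}-\mathbf T^\top\mathbf G=\mathbf T-\mathbf T^\top-\sum_j\big(\mathbf K_j\mathbf T^j-(\mathbf T^\top)^j\mathbf K_j\big)=0.$$
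Thus $\mathbf H=\mathbf G^{1/2}\mathbf T\mathbf G^{-1/2}$ is symmetric and has the stated properties. ∎

This construction commutes with conjugation by orthogonal matrices that commute with $\boldsymbol\Lambda$.

We also need to compute with series that may diverge. The following facts are classical, and (iii) is the reduction process of Rellich and Kato (Kato, 1976, Chapter II). We prove them to keep track of the truncation.

**Lemma 4.** *Let $a$ be a Gevrey series.*

*(i) For fixed $j$, $\langle a\rangle=\sum_{k\le j}a_kD^{-k}+O(D^{-j-1})$.*

*(ii) If $f$ is holomorphic near $a_0$, then $f(a)$ is Gevrey and $\langle f(a)\rangle=f(\langle a\rangle)+o(1/n)$.*

*(iii) A Gevrey series of real symmetric matrices equals $\mathbf V\boldsymbol\Theta\mathbf V^\top$ for real Gevrey series with $\mathbf V^\top\mathbf V=\mathbf I$ and $\boldsymbol\Theta$ diagonal.*

*Proof.* (i) Eventually $C\sqrt L/D\le1/2$. The term of order $k>j$ is then at most $D^{-j-1}(C\sqrt k)^{j+1}2^{j+1-k}$, which is summable.

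(ii) For a small fixed $c>0$, the function $f(\sum_{k\le j}a_kh^k)$ is holomorphic and bounded on $|h|\le c/\sqrt j$, uniformly in $j$. Its Taylor coefficients through order $j$ are those of $f(a)$. Cauchy's estimate bounds the $j$th by $C(\sqrt j/c)^j$. For $j=L$, it also bounds the Taylor remainder at $h=1/D$ by $C(\sqrt L/(cD))^L=o(1/n)$.

(iii) We induct on the size of the matrices. If all coefficients are scalar, there is nothing to prove. Otherwise, subtract a scalar polynomial and divide by a power of $h$ so that the constant term is not scalar. These operations preserve the Gevrey property.

Let $\boldsymbol\Pi_0$ project onto one eigenspace of the constant term. For a nearby complex symmetric matrix, let $\boldsymbol\Pi$ be the corresponding Riesz projection, and put
$$\mathbf Y=\boldsymbol\Pi\boldsymbol\Pi_0+(\mathbf I-\boldsymbol\Pi)(\mathbf I-\boldsymbol\Pi_0),\qquad \mathbf V=\mathbf Y(\mathbf Y^\top\mathbf Y)^{-1/2}.$$
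Then $\mathbf V$ depends holomorphically on the matrix, $\mathbf V^\top\mathbf V=\mathbf I$, and $\boldsymbol\Pi\mathbf V=\mathbf V\boldsymbol\Pi_0$. By (ii), conjugating by $\mathbf V$ splits the series into two smaller real symmetric Gevrey blocks. ∎

## 4 Limiting Results

By Lemmas 1, 3 and 4, we may write
$$\mathbf M:=\mathbf H(\mathbf R)=\mathbf V\boldsymbol\Theta\mathbf V^\top,\qquad\boldsymbol\Theta=\operatorname{diag}(\theta_1,\dots,\theta_m).$$
The series $\theta_a$ depend only on $F$ and $\mu$, and
$$\mathbf M=h\,\mu^{-1}\mathbb E[\delta\phi\phi^\top]+O(h^2).\tag{3}$$

**Definition 4.** Write $\theta_a-\theta_b=c_{ab}h^{k_{ab}}+\cdots$ with $c_{ab}\ne0$. If $\theta_a=\theta_b$, put $k_{ab}=\infty$ and $c_{ab}=0$. We call the $k_{ab}$ the *splitting orders*, and write $k_{\min}$ and $k_{\max}$ for their extremes over $a\neq b$.

Index the series so that $c_{ab}\ge0$ for $a<b$, and rotate $\phi$ so that $\mathbf V$ has constant term $\mathbf I$. From now on $\phi$, and with it $\tilde{\mathbf Q}$, refers to this choice.

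**Theorem 1.** *Suppose $\sqrt{\log n}\ll D\le n$. There are orthogonal matrices $\mathbf O_n=\mathbf W_n+O_P(\varepsilon_n)$ such that $\|\mathbf U_{\mathbf A}-\boldsymbol\Phi\mathbf O_n\|=O_P(D^{-1/2})$ and*
$$\mathbf O_n\Big(\frac{\boldsymbol\Lambda_{\mathbf A}}D-\mu\mathbf I\Big)\mathbf O_n^\top=\langle\boldsymbol\Theta\rangle+\frac{\mu}{\sqrt n}\mathbf Z_n+O_P\Big(\frac1{\sqrt{nD}}\Big).\tag{4}$$
*The same statement holds for $\mathbf P$, with its own orthogonal matrices and without the term $\langle\boldsymbol\Theta\rangle$.*

*Proof.* Lemmas 2 and 4(i) give $\|\hat{\mathbf R}\|=O_P(\varepsilon_n)$.

Let $u$ be a column of $\mathbf U_{\mathbf A}$ with eigenvalue $Dz$, and put $y=z^{-1}\boldsymbol\Lambda\boldsymbol\Psi^\top u$, which is bounded. The eigenvector equation gives
$$u=\big(\mathbf I-\mathbf E/(Dz)\big)^{-1}\boldsymbol\Psi y,\qquad\boldsymbol\Psi^\top u=z\boldsymbol\Lambda^{-1}y=(\mathbf I+\hat{\mathbf R}(z))y.\tag{5}$$
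Collect the vectors $y$ in a $d\times m$ matrix $\mathbf Y$, with blocks $\mathbf Y_1$ and $\mathbf Y_2$. By (5) and Lemmas 2 and 3,
$$\|\mathbf U_{\mathbf A}-\boldsymbol\Psi\mathbf Y\|=O_P(D^{-1/2}),\qquad\boldsymbol\Psi^\top\mathbf U_{\mathbf A}=\mathbf Y+O_P(\varepsilon_n),\qquad\mathbf Y_2=O_P(\varepsilon_n).$$
Expanding $(\mathbf U_{\mathbf A}-\boldsymbol\Psi\mathbf Y)^\top(\mathbf U_{\mathbf A}-\boldsymbol\Psi\mathbf Y)$ now shows that $\mathbf Y_1^\top\mathbf Y_1=\mathbf I+O_P(\varepsilon_n)$.

Put $\hat{\boldsymbol\Theta}=\boldsymbol\Lambda_{\mathbf A}/D-\mu\mathbf I$ and $\mathbf W'=\mathbf G(\hat{\mathbf R})^{1/2}\mathbf Y_1$. Lemma 3 gives $\mathbf H(\hat{\mathbf R})\mathbf W'=\mathbf W'\hat{\boldsymbol\Theta}$. Since $\mathbf H(\hat{\mathbf R})$ is symmetric, $\mathbf W'^\top\mathbf W'$ commutes with $\hat{\boldsymbol\Theta}$. The orthogonal polar factor $\mathbf W''$ of $\mathbf W'$ therefore satisfies
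$$\mathbf H(\hat{\mathbf R})=\mathbf W''\hat{\boldsymbol\Theta}\mathbf W''^\top,\qquad\mathbf W''=\mathbf W_n+O_P(\varepsilon_n).$$

Along the segment from $\langle\mathbf R\rangle$ to $\hat{\mathbf R}$, the derivative of $\mathbf H$ is within $O_P(\varepsilon_n)$ of the map $\mathbf S\mapsto\mu\mathbf S_{11}(\mu)$. Since $\varepsilon_n\le2D^{-1/2}$, Lemma 2 yields
$$\mathbf H(\hat{\mathbf R})=\mathbf H(\langle\mathbf R\rangle)+\mu n^{-1/2}\mathbf Z_n+O_P\big((nD)^{-1/2}\big).$$
By Lemma 4, $\langle\mathbf V\rangle$ is within $o(1/n)$ of an orthogonal matrix $\mathbf V_n=\mathbf I+O(1/D)$, and
$$\mathbf H(\langle\mathbf R\rangle)=\mathbf V_n\langle\boldsymbol\Theta\rangle\mathbf V_n^\top+o(1/n).$$
Taking $\mathbf O_n=\mathbf V_n^\top\mathbf W''$ proves (4).

For $\mathbf P$, repeat the argument with $\mathbf E=0$ and $\hat{\mathbf R}=\boldsymbol\Psi^\top\boldsymbol\Psi-\mathbf I$. ∎

We can now read off the limit of the basis. Suppose that the limits
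$$\gamma_{ab}=\lim c_{ab}\sqrt n\,D^{-k_{ab}}\in[-\infty,\infty]$$
exist, as they always do along a subsequence. The relation $|\gamma_{ab}|<\infty$ partitions $\{1,\dots,m\}$ into intervals. For an interval $\mathcal I$ with first element $b$, let $\boldsymbol\Gamma_{\mathcal I}=\operatorname{diag}(\gamma_{ab}:a\in\mathcal I)$.

**Corollary 1.** *The entries of $\mathbf W_n$ linking different intervals tend to zero in probability. If $\mathbf Z$ is nondegenerate, the diagonal blocks converge in law, up to column signs, to the ordered eigenvector matrices of*
$$\boldsymbol\Gamma_{\mathcal I}+\mu\mathbf Z_{\mathcal I\mathcal I}.$$
*The convergence is joint over the blocks and with $\mathbf Z_n\to\mathbf Z$.*

*Proof.* Lemma 4(i) gives $\sqrt n\langle\theta_a-\theta_b\rangle\to\gamma_{ab}$. By (4) and Weyl's inequality, the diagonal entries of $\hat{\boldsymbol\Theta}$ are $\hat\theta_b=\langle\theta_b\rangle+O_P(n^{-1/2})$. Multiplying (4) on the right by $\sqrt n\,\mathbf O_n$ gives
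$$\sqrt n\big(\hat\theta_b-\langle\theta_a\rangle\big)(\mathbf O_n)_{ab}=\mu(\mathbf Z_n\mathbf O_n)_{ab}+o_P(1).\tag{6}$$
The right side is bounded in probability, which proves the first claim.

By (6), in any weak limit $(\mathbf Z,\mathbf O)$ of $(\mathbf Z_n,\mathbf O_n)$, the block $\mathbf O_{\mathcal I\mathcal I}$ diagonalizes $\boldsymbol\Gamma_{\mathcal I}+\mu\mathbf Z_{\mathcal I\mathcal I}$ in decreasing order. Under nondegeneracy, this matrix almost surely has distinct eigenvalues, so the block is determined up to signs. ∎

**Corollary 2.** *Let $m\ge2$, let $\mathbf Z$ be nondegenerate, and read $D^\infty$ as $\infty$.*

*(a) The basis $\mathbf W_n$ has a deterministic limit in probability, up to column signs, if and only if $D^{2k_{\max}}\ll n$. The limit is then $\mathbf I$.*

*(b) We have $\mathbf U_{\mathbf P}^\top\mathbf U_{\mathbf A}\to\mathbf I$ in probability, up to column signs, if and only if $D^{2k_{\min}}\gg n$.*

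*Proof.* It suffices to consider subsequences along which the $\gamma_{ab}$ exist.

The condition in (a) says that every interval is a singleton. For a larger interval, any fixed vector has probability zero of being an eigenvector of $\boldsymbol\Gamma_{\mathcal I}+\mu\mathbf Z_{\mathcal I\mathcal I}$.

For (b), Theorem 1 shows that the basis of $\mathbf P$ converges to the eigenbasis of $\mu\mathbf Z$. The condition says that all $\gamma_{ab}$ vanish, in which case the two joint limits agree. Otherwise, agreement would force $\mathbf Z$ to commute with a fixed nonscalar matrix: a block projection if there are several intervals, and $\boldsymbol\Gamma_{\mathcal I}$ if there is only one. This has probability zero. ∎

### 4.1 Which Splitting Orders Occur

By (3), all splitting orders equal one exactly when $\mathbb E[\delta\phi\phi^\top]$ has distinct eigenvalues. At the other extreme, regularity or symmetry can prevent any splitting.

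**Proposition 1.** *We have $k_{\min}=\infty$ if $\delta$ is constant, or if the elements of $O(p,q)$ preserving $F$ act irreducibly on the eigenspace of $\mu$.*

*Proof.* Suppose $\delta$ is constant. Integrating out leaves gives $\mathbf t_\omega=\delta^{e-j}\boldsymbol\Lambda^j$, where $j$ is the distance between the endpoints of $\omega$. Hence $\mathbf M$ commutes with every orthogonal $m\times m$ matrix.

Next, if $\mathbf Q\in O(p,q)$ preserves $F$, then $\psi(\mathbf Qx)=\mathbf O\psi(x)$ for an orthogonal $\mathbf O$ commuting with $\boldsymbol\Lambda$ and with every $\mathbf t_\omega$. In both cases, the coefficients of $\mathbf M$ are symmetric and commute with an irreducible group, so they are scalar. ∎

For the intermediate cases, consider random dot product graphs with
$$X=(g,\sqrt\mu\,\phi),\qquad g>0,\quad\mathbb E[\phi\mid g]=0,\quad\mathbb E\phi\phi^\top=\mathbf I_m,\quad0<\mu\ne\mathbb Eg^2.\tag{7}$$
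Here $g$ is proportional to the expected degree. Let $\mathbf C_j=\mathbb E[g^j\phi\phi^\top]$.

**Proposition 2.** *In model (7), $k_{\min}$ is the least $k$ for which $\mathbf C_k$ is not scalar. If every $\mathbf C_j$ is diagonal, then, up to relabelling, $k_{ab}$ is the least $k$ with $(\mathbf C_k)_{aa}\ne(\mathbf C_k)_{bb}$.*

*Proof.* The integral operator of $\kappa$ sends $g^j$ to $(\mathbb Eg^{j+1})g$, and sends $g^j\phi^\top$ to $\mu\phi^\top\mathbf C_j$.

In a tree shape, consider the path joining the two endpoints. Each branch hanging from this path integrates to a constant times $g$. If the vertices of the path carry $j_0,\dots,j_s$ branches, then $(\mathbf t_\omega)_{21}=0$ and $(\mathbf t_\omega)_{11}$ is a constant times $\mathbf C_{j_0}\cdots\mathbf C_{j_s}$.

At order $k$ we have $j_0+\dots+j_s\le e\le k$. The factor $\mathbf C_k$ therefore arises from just one shape, the star with $k$ edges, each traversed twice, starting at its center. Thus
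$$(\mathbf R_k)_{11}(z)=z^{-2k}(\mathbb Eg)^k\,\mathbf C_k+\text{a polynomial in }\mathbf C_1,\dots,\mathbf C_{k-1},$$
where the polynomial has scalar coefficients depending on $z$.

Since $\mathbf R_{12}=0$, the construction in Lemma 3 uses only $\mathbf R_{11}$. It sends scalar inputs to scalar outputs, and treats diagonal inputs entry by entry. Also, changing $\mathbf R$ by $h^k\mathbf S+O(h^{k+1})$ changes $\mathbf M$ by $\mu h^k\mathbf S_{11}(\mu)+O(h^{k+1})$. If $\mathbf C_1,\dots,\mathbf C_{k-1}$ are scalar, it follows that
$$\mathbf M=\text{a scalar series}+\mu^{1-2k}(\mathbb Eg)^k\,\mathbf C_k\,h^k+O(h^{k+1}).$$
This proves the first claim. The same comparison between two diagonal entries proves the second. ∎

Orders of differences of series necessarily satisfy
$$k_{ac}\ge\min(k_{ab},k_{bc}).\tag{8}$$
There is no other restriction.

**Theorem 2.** *Let $m\ge2$. Every symmetric array $(k_{ab})$ with values in $\{1,2,\dots,\infty\}$, infinite on the diagonal and satisfying (8), is up to relabelling the array of splitting orders of a stochastic blockmodel of rank $m+1$ with nondegenerate $\mathbf Z$.*

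*Proof.* Let $J\ge1$ bound the finite entries, and fix $J+1$ points in $[1/2,3/4]$. Because the Vandermonde matrix is invertible, the first $J$ moments of a distribution on these points determine it, and range over a set with nonempty interior in $\mathbb R^J$.

By (8), the relation $k_{ab}>j$ is an equivalence relation for each $j$. We can therefore choose distributions $F_1,\dots,F_m$ on these points so that, for $1\le j\le J$, the $j$th moments of $F_a$ and $F_b$ agree exactly when $k_{ab}>j$. In particular, $F_a=F_b$ if $k_{ab}=\infty$.

Take $\mu=1/(4m)$ and define $(g,\phi)$ as follows. With probability $1/2$, let $g=1/2$ and let $\phi$ be uniform on $\{\pm1\}^m$. Otherwise, choose $a$ uniformly, draw $g$ from $F_a$, and let $\phi=\pm\sqrt m\,e_a$ with an independent fair sign.

Then $0\le\kappa\le13/16$ and (7) holds. The matrix $\mathbf C_j$ is diagonal, with entries $2^{-j-1}+\frac12\int t^j\,dF_a(t)$, so Proposition 2 gives the required orders.

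Finally, suppose $\phi^\top\mathbf S\phi=0$ almost surely for a symmetric $\mathbf S$. The coordinate vectors force its diagonal to vanish, and the sign vectors then force $\mathbf S=0$. ∎

### 4.2 Explanation

A vertex of larger expected degree carries more edge noise. That noise pushes eigenvalues away from zero, and it pushes harder on eigenvectors concentrated at such vertices. Averaged over the graph, this effect is nearly deterministic. If two directions see the same mean degree, finer information about the degrees can still separate them, at a higher order in $1/D$.

The table gives the outcome for a double eigenvalue with finite splitting order $k$ and nondegenerate $\mathbf Z$. The first two error rates are proved in Corollary 3.

| Degree scale | Limiting basis | Error of an unaligned embedded vertex |
|---|---|---|
| $\sqrt{\log n}\ll D\ll n^{1/(2k+1)}$ | deterministic | $D^{-1/2}$ |
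| $n^{1/(2k+1)}\ll D\ll n^{1/(2k)}$ | deterministic | $D^k/\sqrt n$ |
| $D\asymp n^{1/(2k)}$ | random, different from that of $\mathbf P$ | order one |
| $D\gg n^{1/(2k)}$ | random, equal to that of $\mathbf P$ | order one |

If $k=\infty$, the last row applies at every $D\gg\sqrt{\log n}$. Equality of the two series thus rules out even a splitting of size $e^{-cD}$, which could otherwise dominate $n^{-1/2}$ at logarithmic degrees. This conclusion is the reason for the Gevrey bounds.

### 4.3 Relation to Earlier Work

The Gaussian splitting by $\mathbf Z_n$ goes back to Anderson (1963) for covariance matrices and to Koltchinskii and Giné (2000) for kernel matrices. The statement about $\mathbf P$ in Theorem 1 is a version of their analysis.

The shift in (3) goes back to Füredi and Komlós (1981). Expansions in powers of the noise, of the kind used here, are developed for separated eigenvalues by Chakrabarty, Chakraborty and Hazra (2020) and by Fan, Fan, Han and Lv (2022). Cheng, Wei and Chen (2021) treat small eigengaps under heteroscedastic noise. Liu, Wang and Wang (2026) study the geometric bias that heterogeneous noise induces in eigenspaces, with generalized random dot product graphs as an application. For repeated eigenvalues, Rubin-Delanchy et al. (2022) and Agterberg, Tang and Priebe (2020b) state their results after a random alignment.

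To our knowledge, the all-orders formula (4), the resulting thresholds and their classification are new.

## 5 Applications

### 5.1 Limiting Covariance Without Alignment

Let $\hat X_i$ be row $i$ of $\rho^{-1/2}\mathbf U_{\mathbf A}|\boldsymbol\Lambda_{\mathbf A}|^{1/2}$, and let $\tilde X_i=|\mu|^{1/2}\phi(X_i)$. These are the coordinates belonging to $\mu$ in the adjacency spectral embedding and in $\mathbf X\tilde{\mathbf Q}^{-1}$.

Suppose $m\ge2$ and $k=k_{\max}<\infty$. Define the antisymmetric Gaussian matrix $\mathbf N$ by $\mathbf N_{ab}=\mu\mathbf Z_{ab}/c_{ba}$ if $k_{ab}=k$, and $\mathbf N_{ab}=0$ otherwise.

**Corollary 3.** *Suppose $D^{2k}\ll n$, and choose signs so that $\mathbf W_n$ has nonnegative diagonal. For each fixed $i$,*
$$\hat X_i-\tilde X_i=D^{-1/2}\chi_n+D^kn^{-1/2}\,\mathbf N_n^\top\tilde X_i,$$
*where $(X_i,\chi_n,\mathbf N_n)\to(X,\chi,\mathbf N)$ in law. Here $\mathbf N$ is independent of $(X,\chi)$. Given $X=x$, the vector $\chi$ is centered Gaussian with covariance*
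$$\boldsymbol\Sigma(x)=|\mu|^{-1}\,\mathbb E\big[\kappa(x,\xi)\phi(\xi)\phi(\xi)^\top\big].$$
*In particular, $\sqrt D(\hat X_i-\tilde X_i)\to\chi$ in law when $D^{2k+1}\ll n$.*

*Proof.* Corollary 1 gives $\mathbf O_n\to\mathbf I$. Equation (6) and orthogonality then give
$$\mathbf O_n=\mathbf I+D^kn^{-1/2}\mathbf N_n,$$
where $\mathbf N_n$ is, up to $o_P(1)$, the matrix $\mathbf N$ computed from $\mathbf Z_n$. In this regime $\varepsilon_n=O(1/D)$.

Expand the inverse in (5). In row $i$, the terms of degree at least two in $\mathbf E$ are bounded by
$$\tau_i=\sum_{\ell\ge2}(C/D)^\ell\,\|e_i^\top\mathbf E^\ell\boldsymbol\Psi\|.$$
By (1) and Lemma 2, $(\sum_j\tau_j^2)^{1/2}=O_P(1/D)$. The $\tau_j$ are exchangeable, so $\sqrt n\,\tau_i=O_P(1/D)$. Therefore
$$\hat X_i=\mathbf O_n^\top\Big(\tilde X_i+\frac{|\mu|^{1/2}}{\mu D}\sum_j\mathbf E_{ij}\phi(X_j)\Big)+O_P(1/D).$$
Condition on all the latent positions. Since $\rho\to0$, Lyapunov's theorem shows that $\sqrt D$ times the second term in parentheses is asymptotically Gaussian with covariance $\boldsymbol\Sigma(X_i)$. Joint convergence follows because $\mathbf Z_n$ is a function of the latent positions and is asymptotically independent of $X_i$. ∎

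For nondegenerate $\mathbf Z$, the unaligned error is smallest at $D\asymp n^{1/(2k+1)}$, where it has order $n^{-1/(4k+2)}$. Beyond that degree, additional edges increase it.

### 5.2 Examples

#### 5.2.1 Spectral Graph Clustering

Take three equally likely blocks with
$$\mathbf B=\frac15\begin{pmatrix}2&1&2\\1&2&2\\2&2&5\end{pmatrix}.$$
The eigenvalues of the kernel are $7/15$, $1/15$ and $1/15$. In the basis $\phi_1=(1,1,-1)$, $\phi_2=\sqrt{3/2}\,(1,-1,0)$, the coefficient in (3) is $\operatorname{diag}(19/3,5)$, and $\mathbf Z$ is nondegenerate.

Suppose we divide the vertices by the sign of the second eigenvector. For $D\ll\sqrt n$, this separates block 3 from the others, up to $o_P(n)$ vertices, and $\lambda_2(\mathbf A)-\lambda_3(\mathbf A)\to4/3$ in probability. For $D\gg\sqrt n$, each of the three ways to separate one block has positive limiting probability.

#### 5.2.2 Two-Graph Hypothesis Testing

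Suppose two graphs share $F$, possibly with different sizes and known sparsity factors. Suppose also that both satisfy $D^{2k_{\max}}\ll n$ for every repeated eigenvalue. By Theorem 1 and Corollary 1, the empirical distributions of their rescaled embeddings converge to the same limit, up to coordinate signs.

Consistent alignment then requires only a comparison of sign patterns, as it does for distinct eigenvalues. When the splitting orders are finite, a dense graph can be brought into this regime by deleting edges independently.

#### 5.2.3 Subspace Estimation

Agterberg et al. (2020a) simulate from the block matrix with diagonal $(.6,.6,.3)$ and off-diagonal entries $.9$. If the block probabilities are changed to $(.4,.4,.2)$, then $\delta\equiv.78$, the eigenvalue $-.12$ is double, and $\mathbf Z$ is nondegenerate.

By Proposition 1 and Corollary 2(b), the two corresponding eigenvectors of $\mathbf A$ estimate those of $\mathbf P$ *individually* at every $D\gg\sqrt{\log n}$. This holds although the gap between the two eigenvalues of $\mathbf P$ has order only $D/\sqrt n$, which may tend to zero.

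## 6 Conclusion

A repeated eigenvalue leaves the population basis undetermined, but the observed basis has a definite limit law. Whether that law is deterministic depends on the comparison of $D^{-k_{ab}}$ with $n^{-1/2}$. Model-based nonidentifiability enters through the symmetries of $F$, which can keep the splitting orders infinite.

Our results hold for fixed $F$, and they leave the signs of eigenvectors undetermined. Outside model (7), we do not have a structural characterization of infinite splitting orders. We also do not treat degrees between $\sqrt{\log n/\log\log n}$ and $\sqrt{\log n}$. Below that window, the largest eigenvalue of even an Erdős–Rényi graph is governed by its maximum degree (Krivelevich and Sudakov, 2003).

## References

Agterberg, J., Tang, M. and Priebe, C. E. (2020a). On two distinct sources of nonidentifiability in latent position random graph models. arXiv:2003.14250.

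Agterberg, J., Tang, M. and Priebe, C. E. (2020b). Nonparametric two-sample hypothesis testing for random graphs with negative and repeated eigenvalues. arXiv:2012.09828.

Anderson, T. W. (1963). Asymptotic theory for principal component analysis. *Ann. Math. Statist.* 34.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.

Chakrabarty, A., Chakraborty, S. and Hazra, R. S. (2020). Eigenvalues outside the bulk of inhomogeneous Erdős–Rényi random graphs. *J. Stat. Phys.* 181.

Cheng, C., Wei, Y. and Chen, Y. (2021). Tackling small eigen-gaps: fine-grained eigenvector estimation and inference under heteroscedastic noise. *IEEE Trans. Inform. Theory* 67.

Fan, J., Fan, Y., Han, X. and Lv, J. (2022). Asymptotic theory of eigenvectors for random matrices with diverging spikes. *J. Amer. Statist. Assoc.* 117.

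Füredi, Z. and Komlós, J. (1981). The eigenvalues of random symmetric matrices. *Combinatorica* 1.

Kato, T. (1976). *Perturbation Theory for Linear Operators*, 2nd ed. Springer.

Koltchinskii, V. and Giné, E. (2000). Random matrix approximation of spectra of integral operators. *Bernoulli* 6.

Krivelevich, M. and Sudakov, B. (2003). The largest eigenvalue of sparse random graphs. *Combin. Probab. Comput.* 12.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.

Liu, F., Wang, K. and Wang, W. (2026). Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263.

Markus, A. S. (1988). *Introduction to the Spectral Theory of Polynomial Operator Pencils*. American Mathematical Society.

Rubin-Delanchy, P., Cape, J., Tang, M. and Priebe, C. E. (2022). A statistical interpretation of spectral embedding: the generalised random dot product graph. *J. R. Stat. Soc. B* 84.

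Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
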